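# Secure Interdependent Network Design with Many Operators: One Link Price per Operator Is Tractable, Two Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infrastructures enabled by the Internet of Things (IoT) are built in layers by separate operators and must stay connected under attack. Chen, Touati and Zhu modeled this as a sequential game between two operators and an attacker who can remove $k$ links. They showed that the price of anarchy is unbounded, and they gave an equilibrium construction for two layers of equal odd size and odd $k$. We study how far these results can be improved for any number of operators.

When each operator pays a single price for all of its links, we characterize when an $n$-node network can be secured, for all layer sizes and all $1\le k\le n-2$. The criterion contains the edge version of Harary's theorem and Landau's theorem on tournaments, and it yields an equilibrium network in polynomial time. If these operators move in nonincreasing order of price, every subgame perfect equilibrium costs at most twice the cheapest secure design that all operators can afford. No ordering rule achieves a smaller constant for all numbers of operators.

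When each operator has two prices, as in the original game, no ordering rule bounds the price of anarchy. If $k$ and the number of operators are part of the input, deciding whether any link is built at equilibrium is then strongly NP-complete. This holds even if each operator's two prices are within a factor $1+\varepsilon$.

## I. Introduction

An IoT-enabled infrastructure rarely has one owner. Sensors, aerial relays and base stations belong to different operators, and each operator can only install links that touch its own equipment. All of them gain from a network that survives jamming, and each would prefer that the others pay for it.

Chen, Touati and Zhu [1] captured this conflict in a dynamic game. Two operators build links in turn, and an adversary then removes up to $k$ of them. Each operator has one price for links inside its layer and another for links between the layers. The price of anarchy (PoA) of subgame perfect equilibria (SPE) is unbounded. The construction in [1] superposes Hamiltonian cycles, and it assumes two layers of the same odd size and an odd $k$.

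This leaves two questions. Can the construction be extended to arbitrary layers and any number of operators? Can a good order of play control the inefficiency? We show that both answers are yes with one price per operator and no with two, assuming P $\ne$ NP for the first. Our contributions are the following.

1. **Exact criterion.** Let $1\le k\le n-2$, and suppose operator $i$ controls $n_i$ nodes and can afford any $b_i$ links. The network can be secured if and only if every set $I$ of operators, controlling $n_I$ nodes in total, satisfies
$$2\sum_{i\in I}b_i+\sum_{j\notin I}\min(b_j,\,n_jn_I)\ \ge\ (k+1)\,n_I .$$
With one price per operator, an SPE network can be built in polynomial time (Propositions 1 and 4).

2. **Tight efficiency bound.** With one price per operator, letting the more expensive operators move first gives PoA at most $2$. The benchmark is the cheapest secure design that everyone can afford. As the number of operators grows, the constant $2$ is optimal even if one may choose both the order and the equilibrium (Propositions 2 and 3).

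3. **Lower bounds for two prices.** With the two prices of [1], the PoA can be arbitrarily large in every order. For unbounded $k$ and an unbounded number of operators, deciding whether the SPE network is nonempty is strongly NP-complete, even when each operator's prices nearly coincide (Propositions 3 and 5). The input contains no graph, only layer sizes and prices.

### A. Organization of the Paper

Section II reviews earlier work, and Section III defines the game. Section IV proves the criterion and the efficiency bounds. Section V gives the algorithm and the hardness result. Section VI works through two examples, and Section VII concludes.

## II. Related Work

The closest work is [1]. Its authors also studied a two-layer design problem with a single designer [2]. Ehsani et al. [3] considered network creation with link budgets, where players minimize distances and the solution concept is Nash equilibrium. The PoA of sequential play was introduced in [4]. Choosing the order of greedy players to improve the outcome was studied for other problems in [5].

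Harary [6] proved that $\lceil Kn/2\rceil$ links suffice for $K$-connectivity when $2\le K<n$. Landau [7] characterized the out-degree sequences of tournaments, and Hakimi [8] those of the orientations of a given graph. In our problem the graph and its orientation are chosen together. Prescribed link counts between classes of nodes appear in Nash-Williams' detachment theorem [9], which allows parallel links, and in the partition adjacency problem [10], which prescribes degrees.

Our proof of the criterion adapts several classical ideas. The flow step follows Fulkerson [11]. The exchange in Lemma 3 resembles Chen's proof [12] of Kundu's theorem. Lemma 5 is the standard observation behind Plesník's theorem on graphs of diameter two [13]. Lemma 6 refines Edmonds' switching argument [14], because only one of the two possible switches need preserve who pays for each link. To our knowledge, the criterion, the factor $2$ and the hardness result are new.

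## III. Multi-Layer Infrastructure Model and Problem Formulation

There are $L$ operators. Operator $i$ controls a layer $\mathcal N_i$ of $n_i\ge1$ nodes, and the layers partition a set $\mathcal N$ of $n$ nodes. For a set $I$ of operators, write $\mathcal N_I=\bigcup_{i\in I}\mathcal N_i$ and $n_I=|\mathcal N_I|$. Networks are simple undirected graphs. We write $d(v)$ for the degree of $v$, $d(X)$ for the number of links leaving a set $X$, and $x^+=\max(x,0)$.

At stage $i=1,\dots,L$, operator $i$ observes the network and adds new links, each with at least one end in $\mathcal N_i$. It pays $c_i$ for an *inner* link, which has both ends in $\mathcal N_i$, and $\bar c_i$ for a *cross* link. Finally the adversary removes links at price $c_A$ each. All prices lie in $(0,1]$.

Each operator receives $1$ if the remaining network is connected, and the adversary receives $1$ otherwise. A player's payoff is this reward minus its cost. Following the conventions of [1], the adversary attacks whenever it can disconnect the network at cost at most $1$, and an operator that cannot obtain a positive payoff builds nothing. For $L=2$ this is the game of [1].

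Put $k=\lfloor1/c_A\rfloor$ and $K=k+1\ge2$. We assume $K\le n-1$, since otherwise the adversary can always isolate a node.

**Definition 1 (Designs).** A network is *secure* if it is $K$-edge-connected. A *design* is a network in which each link is assigned to an operator allowed to build it. A design is *affordable* if every operator's cost is below $1$, and *feasible* if it is affordable and secure.

**Definition 2 (One-price games).** The game has *one price per operator* if $c_i=\bar c_i$ for all $i$. Different operators may have different prices. Operator $i$ can then afford any $b_i=\lceil1/c_i\rceil-1$ links, and we call $b_i$ its *budget*.

**Definition 3 (Price of anarchy).** If a feasible design exists, the PoA is the largest total cost of the operators in an SPE, divided by the least total cost of a feasible design.

## IV. SPE Analysis and Analytical Results

### A. Backward Induction

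Call a partly built network *completable* if the operators who have not yet moved can make it secure, each at a cost below $1$. The following lemma extends the backward induction of [1].

**Lemma 1.** *If no feasible design exists, no link is built in any SPE. Otherwise, the SPE outcomes are exactly the designs in which each operator in turn chooses a cheapest link set that leaves the network completable. These designs are feasible.*

*Proof.* The network survives the last stage if and only if it is secure. We show by backward induction that play from a completable network ends in a secure one, and that nothing is added to any other network.

An operator facing a completable network has a move of cost below $1$ that keeps it completable. Every move that keeps it completable pays $1$ minus its cost, and every other move pays at most $0$. An operator facing any other network has no move with positive payoff, so it builds nothing. These payoffs do not depend on how later operators break ties. Hence every selection of cheapest moves gives an SPE. ∎

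### B. Budgets That Suffice for Security

For $b\in\mathbb Z_{\ge0}^L$, a *$b$-design* is a design in which each operator $i$ builds at most $b_i$ links. The *shortfall* of a design is $\sum_v(K-d(v))^+$. Define
$$f_b(I)=2\sum_{i\in I}b_i+\sum_{j\notin I}\min(b_j,n_jn_I),\qquad \delta(b)=\max_I\{Kn_I-f_b(I)\}.$$
The empty set shows that $\delta(b)\ge0$. Each term of $f_b(I)$ bounds what one operator can contribute to the degrees in $\mathcal N_I$. Therefore every $b$-design satisfies
$$\sum_{v\in\mathcal N_I}d(v)\le f_b(I).\tag{1}$$

We view a design as a digraph by directing each link away from an end in its builder's layer. In intermediate steps we allow *digons*, that is, pairs of opposite arcs, but no loops or repeated arcs. Degrees count both incoming and outgoing arcs.

**Lemma 2.** *By moving ends of arcs within their layers, the degrees in each layer of a digraph can be made to differ by at most one. A digraph without digons stays without digons.*

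*Proof.* Let $u,v$ lie in one layer, with $d(u)\ge d(v)+2$. Some third node $t$ shares more arcs with $u$ than with $v$. One of these arcs can be moved from $u$ to $v$ without repeating an arc. If there were no digons, $t$ was not adjacent to $v$, so none is created. The sum of squared degrees decreases. ∎

**Lemma 3.** *All digons can be removed from a digraph on $\mathcal N$ without increasing the shortfall or any out-degree.*

*Proof.* Consider a digon on $u,v$. If both degrees exceed $K$, delete one of its arcs. Otherwise assume $d(u)\le K\le n-1$. Then $u$ has at most $n-2$ neighbors, so some other node $z$ is not adjacent to $u$.

If $d(z)<d(v)$, replace $u\to v$ by $u\to z$. The shortfall does not increase, by convexity.

If $d(z)\ge d(v)$, then some $t\notin\{u,v,z\}$ shares more arcs with $z$ than with $v$, because $u$ shares two with $v$ and none with $z$. So one of the following applies.

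- The arc $t\to z$ is present and $t\to v$ is absent. Replace $t\to z$ and $u\to v$ by $t\to v$ and $u\to z$.
- The arc $z\to t$ is present and $v\to t$ is absent. Replace $z\to t$ and $v\to u$ by $v\to t$ and $z\to u$.

Both exchanges preserve all in-degrees and out-degrees and destroy the digon on $u,v$. They create a digon on $t,v$ only if they also destroy one on $t,z$. In every case the number of digons falls. ∎

**Lemma 4.** *The least shortfall of a $b$-design is $\delta(b)$. The maximum defining $\delta(b)$ is attained at a threshold set $I=\{i:b_i/n_i\le\theta\}$, possibly empty.*

*Proof.* By (1), the shortfall is at least $\delta(b)$. For the converse, put $\beta_v=b_i/n_i$ for $v\in\mathcal N_i$, and for $S\subseteq\mathcal N$ let
$$\phi(S)=\sum_{v\in S}(K-\beta_v)-\sum_{u\in\mathcal N}\min(\beta_u,|S\setminus\{u\}|).$$

*Step 1: some $b$-design has shortfall at most $\max\phi$.* Consider the transportation problem in which operator $i$ has supply $b_i$ and layer $j$ has demand $r_j=(Kn_j-b_j)^+$. The capacity from $i$ to $j$ is $n_i(n_j-\mathbf 1_{i=j})$. By the max-flow min-cut theorem, an integral maximum flow leaves unmet demand
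$$\max_I\Big\{\sum_{j\in I}r_j-\sum_i\min\big(b_i,\,n_i(n_I-\mathbf 1_{i\in I})\big)\Big\}.$$
Deleting the layers with $r_j=0$ from $I$ does not decrease the expression, which then equals $\phi(\mathcal N_I)$.

Realize the flow by distinct arcs. Then add arcs until each operator $i$ owns $\min(b_i,n_i(n-1))$ of them. Since $K\le n-1$, the degree sum of layer $j$ is at least $Kn_j$ minus its unmet demand. Lemmas 2 and 3 give the required design.

*Step 2: the smallest maximizer of $\phi$ is a threshold set.* We may assume $\max\phi>0$. The function $\phi$ is supermodular, so the intersection $S$ of all its maximizers is a maximizer. Let $s=|S|$. On sets $S'$ of size $s$, $\phi$ equals a constant minus
$$\sum_{v\in S'}\big(\beta_v+\min(\beta_v,s-1)-\min(\beta_v,s)\big).$$
Each summand is nondecreasing in $\beta_v$. If $v\in S$, $w\notin S$ and $\beta_w\le\beta_v$, then $S-v+w$ would be a maximizer missing $v$. So $S=\mathcal N_I$ for a threshold set $I$.

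*Step 3: $\beta_v\le s-1$ for all $v\in S$.* Suppose that $v\in S$ and $\beta_v>s-1$. Let $\alpha_u(j)=\min(\beta_u,j)-\min(\beta_u,j-1)$, which is nonnegative and nonincreasing in $j$. By minimality of $S$,
$$0<\phi(S)-\phi(S-v)=K-\beta_v-\sum_{u\ne v}\alpha_u(|S\setminus\{u\}|).\tag{2}$$
If every $w\notin S$ had $\beta_w\ge s$, the right side would be below $K-(s-1)-(n-s)\le0$. So some $w\notin S$ has $s-1<\beta_v<\beta_w<s$. Now
$$\phi(S+w)-\phi(S)=K-\beta_w-\sum_{u\ne w}\alpha_u(|S\setminus\{u\}|+1).$$
Here $\beta_w+\alpha_v(s)=\beta_v+\alpha_w(s)$, and every other subtracted term is at most its counterpart in (2). Thus $\phi(S+w)>\phi(S)$, a contradiction.

By Step 3, $\max\phi=\phi(S)=Kn_I-f_b(I)\le\delta(b)$. Together with Step 1, this proves both claims. ∎

We next pass from degrees to connectivity. Call a nonempty proper subset $X\subset\mathcal N$ *weak* if $d(X)<K$. A node of $X$ is *interior* if all its neighbors lie in $X$.

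**Lemma 5.** *In a network of minimum degree at least $K$, every weak set contains two adjacent interior nodes.*

*Proof.* If a weak set $X$ had no interior node, then $|X|\le d(X)<K$. This would give $d(X)\ge|X|(K-|X|+1)\ge K$. So $X$ has an interior node. That node has at least $K$ neighbors in $X$, and at most $K-1$ of them fail to be interior. ∎

**Lemma 6.** *A design of minimum degree at least $K$ can be made secure in polynomial time without changing the number of links built by any operator.*

*Proof.* Suppose that a minimum cut $(X,\mathcal N\setminus X)$ has fewer than $K$ links. Take inclusion-minimal weak sets $A\subseteq X$ and $B\subseteq\mathcal N\setminus X$. For $\emptyset\ne C\subsetneq A$, the number of links between $C$ and $A\setminus C$ is
$$\tfrac12\big(d(C)+d(A\setminus C)-d(A)\big)\ge(K+1)/2.\tag{3}$$
The same bound holds in $B$. Call $C$ *tight* if equality holds in (3). Then $A\setminus C$ is tight as well.

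We claim that some link $aa'$ inside $A$ is cut by no tight set. If there is no tight set, any link inside $A$ will do. Otherwise $K$ is odd and $K\ge3$. Every tight $C$ has $d(C)=K$, so it sends $(K-1)/2$ links out of $A$. Hence no three tight sets are pairwise disjoint. Also, two tight sets cannot split $A$ into four nonempty parts. The cut sizes of those parts within $A$ would sum to at most $2(K+1)$, so all four would be tight.

By Lemma 5, $|A|\ge K+1$, so some tight set has at least two nodes. Let $C$ be a minimal such set. It spans at least $K(|C|-1)/2>|C|-1$ links and contains at most one tight singleton. So it spans a link $aa'$ with neither end a tight singleton. Suppose a tight set cuts $aa'$. Since there cannot be four nonempty parts, that set or its complement in $A$ lies properly inside $C$. By minimality it is $\{a\}$ or $\{a'\}$, a contradiction. This proves the claim.

Let $ww'$ join two interior nodes of $B$. Name the ends so that the arcs are $a\to a'$ and $w\to w'$, and replace them by $a\to w'$ and $w\to a'$. The network stays simple, and all in-degrees and out-degrees are preserved.

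A cut shrinks only if it contained both old links. By (3) and the claim, such a cut had at least $K+2$ links, so it keeps at least $K$. Thus no weak set is created and no weak cut shrinks, while $d(X)$ grows by two.

While the network is disconnected, each switch reduces the number of components. A connected graph has at most $\binom n2$ minimum cuts [15]. Hence at most $Kn^2$ switches are needed. The sets $X,A,B$ and the link $aa'$ can be found by maximum-flow computations. ∎

**Proposition 1 (Exact criterion).** *Let $2\le K\le n-1$. A secure $b$-design exists if and only if $f_b(I)\ge Kn_I$ for every set $I$ of operators. It suffices to check the at most $L$ nonempty threshold sets.*

*Proof.* Necessity follows from (1). Sufficiency follows from Lemmas 4 and 6. ∎

*Remark.* For $L=1$ the criterion is Harary's bound $2b_1\ge Kn$. For single-node layers and $K=n-1$, a secure design is a tournament. The criterion is then equivalent to Landau's inequalities $\sum_{i\in I}b_i\ge\binom{|I|}{2}$. It implies them because each outside term of $f_b(I)$ is at most $s=|I|$. Conversely, let $T=\{j\notin I:b_j<s\}$ and $t=|T|$. Landau's inequalities for $I$ and $I\cup T$ give
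$$f_b(I)\ge\binom s2+\binom{s+t}2+s(n-s-t)\ge s(n-1).$$

### C. Efficiency of the Equilibria

Consider a one-price game that has a feasible design. Let
$$b^i=(0,\dots,0,b_i,\dots,b_L),\qquad\delta_i=\delta(b^i).$$
Thus $\delta_i$ is the least shortfall that operators $i,\dots,L$ can reach alone, and $0=\delta_1\le\dots\le\delta_{L+1}=Kn$.

An indifferent operator may place its links in a way that is costly for its successors, as Section VI illustrates. The next lemma holds however such ties are broken.

**Lemma 7.** *In every SPE, operator $i$ builds at most $\delta_{i+1}-\delta_i$ links.*

*Proof.* We use induction on $i$. Put $\mu=\delta_{i+1}-\delta_i$, and assume $\mu<b_i$, since otherwise there is nothing to prove.

The function $t\mapsto\delta(0,\dots,0,t,b_{i+1},\dots,b_L)$ on the nonnegative integers is convex, nonincreasing and integer-valued. It therefore drops by at least one per step until it becomes constant, so its value at $\mu$ is $\delta_i$. By Lemma 4, there is a $b^i$-design $D$ of shortfall $\delta_i$ in which operator $i$ builds at most $\mu$ links.

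If $\delta_i=0$, the earlier operators have built nothing, by induction. Lemma 6 makes $D$ secure, and Lemma 1 gives the claim.

Now let $\delta_i>0$. Take a maximizing threshold set $I$ for $b^i$, and put $S=\mathcal N_I$. The set $I$ is nonempty, so it contains every $j<i$. Since $D$ has shortfall exactly $Kn_I-f_{b^i}(I)$, it satisfies (1) with equality. Hence, in $D$:

- every node outside $S$ has degree at least $K$;
- every $j\in I$ builds $b^i_j$ links, all inside $S$;
- every $j\notin I$ builds exactly $\min(b_j,n_jn_I)$ links to $S$.

Call $j\notin I$ *full* if it builds all $n_jn_I$ links between $\mathcal N_j$ and $S$ in $D$. Let $R$ be the union of the full layers. An operator $j$ that is not full spends all of $b^i_j$ on links meeting $S$. Consequently operator $i$ is full, and the set $D_0$ of links of $D$ that avoid $S$ is built by full operators.

Let $G$ be the equilibrium design. Form a new design $G'$ as follows. Keep the links of $G$ that meet $S$, with their builders, and discard the rest. Add $D_0$. Then let each $j\notin I$ add missing links between $\mathcal N_j$ and $S$, until none is missing or it owns $b_j$ links.

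The links of the operators in $I$ are unchanged, and this includes every $j<i$. A full operator ends with no missing link and owns no more links than in $D$. So $G'$ is affordable, and operator $i$ owns at most $\mu$ links.

*Degrees.* Nodes of $S$ have lost no link. Let $j\notin I$. If no link between $\mathcal N_j$ and $S$ is missing, each node of $\mathcal N_j$ has at least its degree in $D$.

Otherwise $j$ is not full and owns $b_j$ links to $S$. Call these links, and the links of $D_0$ meeting $\mathcal N_j$, *movable*. Each has exactly one end in $\mathcal N_j$. Their number equals the degree sum of $\mathcal N_j$ in $D$, which is at least $Kn_j$. If $v\in\mathcal N_j$ has degree below $K$, some $u\in\mathcal N_j$ has more than $K$ movable links. One of them, $ut$, has $t$ not adjacent to $v$. Replace it by $vt$, with the same builder. Repeating this gives minimum degree at least $K$.

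*Connectivity.* Every link of $G'$ has an end in $S\cup R$. Both $S$ and $R$ are nonempty and they are completely joined, so any two nodes of $S\cup R$ are at distance at most two. If there were a weak set, Lemma 5 would give an interior node in $S\cup R$ on each side of its cut. Such nodes are at distance at least three. Hence $G'$ is secure.

Operator $i$ can therefore leave the network completable with at most $\mu$ links, and Lemma 1 applies. ∎

**Proposition 2 (Upper bound).** *Consider a one-price game with a feasible design. In every SPE and for every $j$, the first $j$ operators together build at most twice as many links as they do in any feasible design. If $c_1\ge\dots\ge c_L$, the PoA is at most $2$.*

*Proof.* Let the first $j$ operators build $X_j$ links in the SPE and $X_j^*$ links in a feasible design. Lemma 7 gives $X_j\le\delta_{j+1}$. Deleting the $X_j^*$ links from the feasible design leaves a $b^{j+1}$-design of shortfall at most $2X_j^*$. So $X_j\le\delta_{j+1}\le2X_j^*$.

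With $c_{L+1}=0$, the two total costs are $\sum_j(c_j-c_{j+1})X_j$ and $\sum_j(c_j-c_{j+1})X_j^*$. For nonincreasing prices all coefficients are nonnegative. ∎

*Remark.* For $L=2$ the PoA bound also holds against the cheapest secure design with no affordability requirement. An unaffordable design costs at least $1$, while an SPE costs less than $2$.

**Proposition 3 (Lower bounds).** *Fix any $k\ge1$.*

1. *For every $\varepsilon>0$ there is a one-price game in which every SPE, in every order of play, costs more than $2-\varepsilon$ times the optimum.*
2. *For two one-price operators, the PoA is unbounded if the cheaper one moves first.*
3. *For two operators with two prices each, the PoA can be arbitrarily large in both orders at once.*

*Proof.* (1) Take $n\ge2K$ single-node layers, with all link prices equal to $1/n$. The last $K$ operators can afford the complete bipartite graph between their nodes and the others, and this graph is secure. So the first $n-K$ operators build nothing. Their nodes are then pairwise nonadjacent, which forces at least $K(n-K)$ links. A Harary graph is feasible and has $\lceil Kn/2\rceil$ links. The ratio tends to $2$.

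(2) Let $n_1=n_2=h>K$, $c=1/(2h^2)$ and $c_2=c$. Operator 2 can afford all cross links, so operator 1 builds nothing. Operator 2 then pays at least $Khc$. The optimum tends to $0$ with $c_1$.

(3) We use a symmetric variant of the example in [1]. Keep $h$ and $c$, and give both operators cross price $c$ and inner price $c/h$. As in (2), the second mover pays at least $Khc$. A Harary graph in each layer, together with $K$ cross links, is feasible and costs at most $(2K+1)c$. The ratio is at least $h/3$. ∎

## V. Design and Analysis of Algorithm for Secure Network Construction

### A. Network Construction with One Price per Operator

If $\delta(b)>0$, the algorithm returns the empty network. Otherwise it has three stages.

**Stage 1.** For $i=1,\dots,L$ in turn, lower $b_i$ to the least nonnegative integer that keeps $\delta(b)=0$.

**Stage 2.** For the resulting budgets, solve the transportation problem of Lemma 4. Balance the layers by Lemma 2 and remove the digons by Lemma 3.

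**Stage 3.** Apply the switches of Lemma 6.

**Proposition 4.** *For every one-price game, the algorithm returns an SPE outcome in time polynomial in $n$ and the encoding length of the prices.*

*Proof.* By Proposition 1, Stage 1 finds the lexicographically least vector of link counts among feasible designs, and Stages 2 and 3 realize it. If some operator could leave the network completable with fewer links, a lexicographically smaller vector would be feasible. So Lemma 1 applies.

Stage 1 uses binary search and checks only threshold sets. Stage 2 needs one flow computation, $O(n^3)$ balancing moves and $O(n^2)$ digon removals. Stage 3 is polynomial by Lemma 6. ∎

### B. Complexity with Two Prices per Operator

We reduce from Exact Cover by 3-Sets, which is NP-complete [16]. The input is a list of triples $T_1,\dots,T_p\subseteq\{1,\dots,3q\}$, with $p\ge q\ge1$. The question is whether some of the triples partition the ground set.

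We first restate this as a problem of moving masses on a line. Put $U=3(p+3q)$. An *item* $i$ is a pair of integer positions $0\le u_i<u_i'\le U$. For each triple $T_j$, create

- $3j-1$ items $(0,\,3j-1)$;
- one *key* item $(3j-1,\,3j)$;
- for each $e\in T_j$, exactly $p+e-j$ items $(3j,\,3(p+e))$.

Let $P$ be the number of items. Fix $\varepsilon>0$, and put
$$m=\sum_{e=1}^{3q}(p+e),\qquad\Delta=2PU^2+2m,\qquad M=48U^3\Delta\lceil1/\varepsilon\rceil .$$
Item $i$ has *mass* $\nu_i=M/(u_i'-u_i)$. The groups of identical items above thus have total masses $M$, $M$ and $M/3$, respectively.

For a set $J$ of items, let $u_i^J=u_i'$ if $i\in J$, and $u_i^J=u_i$ otherwise. Let $\omega_J(u)$ be the total mass of the items with $u_i^J=u$. The *target* $\omega$ is obtained from $\omega_\emptyset$ by removing mass $qM$ from position $0$ and placing mass $M/3$ at each position $3(p+e)$. It is nonnegative and integral, and
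$$\sum_uu\,\omega(u)-\sum_i\nu_iu_i=Mm.\tag{4}$$

**Lemma 8.** *If an exact cover exists, then $\omega_J=\omega$ for some $J$ with $|J|=m$. Conversely, if some $J$ satisfies $|\omega_J(u)-\omega(u)|\le\eta:=16U^2\Delta$ for all $u\ge1$, then an exact cover exists.*

*Proof.* Given an exact cover, let $J$ consist of all items of its triples. Then $\omega_J=\omega$. Each item of $J$ raises the first moment by $M$, so $|J|=m$ by (4).

For the converse, let $\chi_j\in\{0,1\}$ indicate whether the key item of $T_j$ lies in $J$. For $e\in T_j$, let $F_{je}\in[0,M/3]$ be the mass of the items $(3j,3(p+e))$ in $J$. Position $3j$ gives $|M\chi_j-\sum_eF_{je}|\le\eta$. The three differences $M\chi_j/3-F_{je}$ have the same sign, so each is at most $\eta$ in absolute value. Position $3(p+e)$ now gives
$$\frac M3\,\Big|\sum_{j:\,e\in T_j}\chi_j-1\Big|\le(p+1)\eta<\frac M3.$$
So the triples with $\chi_j=1$ form an exact cover. ∎

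In the game below, each item becomes a layer. Moving the item corresponds to its operator giving up one link in order to afford many cross links in place of inner ones.

**Proposition 5 (Hardness).** *Fix $\varepsilon>0$. Let $L$ and $k$ be part of the input, with layer sizes written in unary and rational prices satisfying $c_i\le\bar c_i\le(1+\varepsilon)c_i$. Deciding whether the SPE network is nonempty is NP-complete.*

*Proof.* By Lemma 1, the question is whether a feasible design exists, so the problem is in NP.

**Construction.** Set $k=2U^2+1$ and $c_A=1/k$. For $1\le t\le k-1$, let $h_t=\sum_{u:\,u^2\ge t}\omega(u)$. Then
$$\sum_{\tau\le t}h_\tau=\sum_u\omega(u)\min(u^2,t).\tag{5}$$
There are four kinds of layers.

*Item layers.* For each item $i$, let $n_i$ be the even integer in $[\nu_i,\nu_i+2)$. Put
$$b_i=\frac{n_i(k-u_i^2)}2,\qquad g_i=n_i(u_i'^2-u_i^2),\qquad c_i=\frac{g_i}{b_ig_i+1},\qquad\bar c_i=\frac{g_i+1}{b_ig_i+1}.$$
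We have $b_i>g_i\ge n_i\ge M/U>\max(k,\Delta,1/\varepsilon)$. In particular, $\bar c_i/c_i\le1+\varepsilon$. This operator can afford $x$ inner and $y$ cross links if and only if
$$x+y+\lceil y/g_i\rceil\le b_i.\tag{6}$$
From now on, sums over $i$ run over the items.

*A passive layer.* Both of its prices are $1$, so it can afford no link. Its size is
$$z=\sum_{t=1}^{k-1}h_t-\sum_in_iu_i^2-2m.\tag{7}$$
By (5), $z\ge\frac M3\sum_e9(p+e)^2-\Delta>k$.

*Hubs.* For $t=1,\dots,k-1$, hub $t$ is a single node with both prices equal to $1/(z+h_t+1)$. It can afford $z+h_t$ links.

*A root.* This is a single node with both prices equal to $1/n$.

All these numbers, including $n$, are polynomially bounded in $p+q$.

Deleting the root from a feasible design leaves an affordable design of minimum degree at least $k$. Conversely, given such a design, the root can afford links to all other nodes. The result is secure by Lemma 5, since the side of a cut that avoids the root has no interior node. It therefore suffices to show that the other layers have an affordable design of minimum degree at least $k$ if and only if an exact cover exists.

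**From a cover to a design.** Take $J$ from Lemma 8, and let $\ell_i=(u_i^J)^2$. Each $i\notin J$ builds $b_i$ inner links. Each $i\in J$ builds $b_i-g_i-1$ inner links and $g_i$ *spare* links, whose far ends are chosen below. This is affordable by (6). To reach degree sum $kn_i$, layer $i$ needs
$$R_i=n_i\ell_i+2\cdot\mathbf 1_{i\in J}$$
further link ends.

Hub $t$ links to all passive nodes and to $h_t$ nodes in item layers with $\ell_i\ge t$. There are enough such nodes because $\omega_J=\omega$ and $n_i\ge\nu_i$. Layer $i$ receives at most $n_i\ell_i\le R_i$ of these links. By (5), the total remaining need is
$$\sum_iR_i-\sum_th_t=\sum_i(n_i-\nu_i)\ell_i+2m\in[0,\Delta].$$
By (7), this also equals $Y-z$, where $Y=\sum_{i\in J}g_i$ is the number of spare links.

Send one spare link to each passive node, and use the other $Y-z$ to meet the remaining needs. A spare link sent to its builder's own layer becomes an inner link, which is cheaper.

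These counts can be realized in a simple graph. At most $\Delta<n_i$ links join two item layers, and at most $b_i\le\binom{n_i}2$ lie inside layer $i$. Passive nodes have degree $k$, and hubs have degree at least $z>k$. Lemma 2 now gives minimum degree at least $k$ without changing any cost.

**From a design to a cover.** Suppose operator $i$ builds $y_i$ cross links. Put
$$\gamma_i=\lceil y_i/g_i\rceil,\qquad\rho_i=u_i^2+y_i/n_i,\qquad Y=\sum_iy_i,\qquad\Gamma=\sum_i\gamma_i.$$
By (6), its own links contribute at most $2b_i-y_i-2\gamma_i$ to the degree sum of its layer. So the layer receives at least $R_i:=n_i\rho_i+2\gamma_i$ links from other operators.

Fix $0\le t\le k-1$. Hubs $1,\dots,t$ give each node at most $t$ links. The remaining need of the item and passive layers must be met by the other hubs and by the $Y$ cross links. Hence
$$\sum_i(R_i-tn_i)^++(k-t)z\le Y+\sum_{\tau=t+1}^{k-1}(z+h_\tau).$$
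Substituting (7) and $\sum_iR_i=\sum_in_iu_i^2+Y+2\Gamma$ gives
$$\sum_i\min(R_i,tn_i)\ge\sum_{\tau\le t}h_\tau+2\Gamma-2m.\tag{8}$$
At $t=0$ this says $\Gamma\le m$. Also $\min(R_i,tn_i)\le\nu_i\min(\rho_i,t)+2t+2\gamma_i$. So (5) and (8) give, for $w=1,\dots,U$,
$$\sigma_w:=\sum_i\nu_i\min(\rho_i,w^2)-\sum_u\omega(u)\min(u^2,w^2)\ \ge\ -\Delta.\tag{9}$$

We next show that all the inequalities (9) are nearly tight. Let $\lambda_w=\frac1{2w-1}-\frac1{2w+1}$ for $w<U$, and $\lambda_U=\frac1{2U-1}$. These weights sum to $1$, and each is at least $1/(2U^2)$. The function
$$\Psi(r)=\sum_{w=1}^U\lambda_w\min(r,w^2)$$
is concave and nondecreasing, with slope $1/(2w-1)$ on $[(w-1)^2,w^2]$. Thus $\Psi(u^2)=u$ for $u=0,\dots,U$. Define
$$\xi_i=M\gamma_i-\nu_i\big(\Psi(\rho_i)-u_i\big).$$

The number $\rho_i$ exceeds $u_i^2$ by at most $\gamma_i$ steps of length $u_i'^2-u_i^2$. The first step raises $\nu_i\Psi$ by exactly $M$. Each later step raises it by at most
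$$M\,\frac{u_i+u_i'}{2u_i'+1}\le M-\frac{2M}{2U+1}<M-\Delta.$$
So $\xi_i\ge0$, and $\xi_i>\Delta$ whenever $\gamma_i\ge2$. By (4), (9) and $\Gamma\le m$,
$$-\Delta\le\sum_w\lambda_w\sigma_w=M(\Gamma-m)-\sum_i\xi_i\le-\sum_i\xi_i\le0.$$
It follows that $\sum_i\xi_i\le\Delta$, so every $\gamma_i\le1$. Using (9) for the other indices, it also follows that $\lambda_w\sigma_w\le\Delta$. Hence $|\sigma_w|\le2U^2\Delta$.

Let $J=\{i:\gamma_i=1\}$. For $i\notin J$ we have $\rho_i=u_i^2$. For $i\in J$ we have $0\le\nu_i(u_i'^2-\rho_i)\le2U\xi_i$, because $\Psi$ has slope at least $1/(2U)$ on $[0,U^2]$. Replacing every $\rho_i$ by $(u_i^J)^2$ therefore changes $\sigma_w$ by at most $2U\Delta$. Thus
$$\hat\sigma_w:=\sum_u\big(\omega_J(u)-\omega(u)\big)\min(u^2,w^2)$$
satisfies $|\hat\sigma_w|\le4U^2\Delta$ for $0\le w\le U$. Finally,
$$\hat\sigma_w-\hat\sigma_{w-1}=(2w-1)\sum_{u\ge w}\big(\omega_J(u)-\omega(u)\big).$$
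So each tail sum is at most $8U^2\Delta$ in absolute value, and $|\omega_J(u)-\omega(u)|\le16U^2\Delta$ for all $u\ge1$. Lemma 8 gives an exact cover. ∎

The existence of a feasible design does not depend on the order of play. The hardness therefore remains if the order may be chosen freely.

## VI. Case Studies

### A. Two Operators

The non-uniqueness example of [1] has $n_1=4$, $n_2=3$, $k=2$ and all link prices equal to $0.09$. Both budgets are $11$. The conditions of Proposition 1 are
$$2b_1+\min(b_2,12)\ge12,\qquad2b_2+\min(b_1,12)\ge9,\qquad2b_1+2b_2\ge21.$$
Stage 1 lowers $b_1$ to $1$ and then $b_2$ to $10$. These are the counts of the cheaper of the two equilibria exhibited in [1].

### B. Three Operators

Consider $20$ sensors, $10$ relays and $2$ base stations. Their operators move in this order, with prices $1$, $1/41$ and $1/61$. The budgets are $0$, $40$ and $60$.

Let $k=3$. The inequality for the sensor layer is tight, since $4\cdot20=40+\min(60,40)$. So the relay operator must link every sensor to two relays, and the last operator must link every sensor to both base stations.

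The relay operator is indifferent about how its $40$ links are spread. If each relay gets four, the last operator builds $40$ links. If two relays get twelve and the other eight get two, it builds $56$. Both networks are secure by the distance argument in Lemma 7, and both are SPE outcomes. The first is optimal, and the second costs about $1.16$ times as much.

Now let $k=4$. The operators can afford $100$ links in total, and Harary's bound asks for only $80$. Yet nothing is built, because the sensors need total degree $100$ and can receive only $80$. No increase in the base stations' budget changes this.

## VII. Conclusion

With one price per operator, the game of [1] has an exact feasibility criterion and a polynomial equilibrium construction for any number of layers. Ordering the operators by nonincreasing price keeps every equilibrium within a factor $2$ of the best feasible design, and no ordering rule does better in general. With two prices per operator, no ordering rule bounds the inefficiency. Unless P $=$ NP, there is also no general polynomial construction, even for nearly equal prices.

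Our positive results do not cover the instances with two distinct prices treated by the algorithm of [1]. Our hardness proof uses growing $k$ and $L$, some single-node layers, and exact affordability. It makes no claim about bounded $k$, uniformly large layers, or approximate equilibria.

## References

[1] J. Chen, C. Touati, and Q. Zhu, "A dynamic game approach to designing secure interdependent IoT-enabled infrastructure network," *IEEE Trans. Netw. Sci. Eng.*, 2021. arXiv:2108.13159.

[2] J. Chen, C. Touati, and Q. Zhu, "Optimal secure multi-layer IoT network design," arXiv:1707.07046.

[3] S. Ehsani et al., "On a bounded budget network creation game," *Proc. SPAA*, 2011. arXiv:1111.0554.

[4] R. Paes Leme, V. Syrgkanis, and É. Tardos, "The curse of simultaneity," *Proc. ITCS*, 2012.

[5] I. Caragiannis and N. Rathi, "Optimizing over serial dictatorships," *Proc. SAGT*, 2023.

[6] F. Harary, "The maximum connectivity of a graph," *Proc. Natl. Acad. Sci. USA*, vol. 48, 1962.

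[7] H. G. Landau, "On dominance relations and the structure of animal societies III," *Bull. Math. Biophys.*, vol. 15, 1953.

[8] S. L. Hakimi, "On the degrees of the vertices of a directed graph," *J. Franklin Inst.*, vol. 279, 1965.

[9] C. St. J. A. Nash-Williams, "Connected detachments of graphs and generalized Euler trails," *J. London Math. Soc.*, vol. 31, 1985.

[10] P. L. Erdős, S. G. Hartke, L. van Iersel, and I. Miklós, "Graph realizations constrained by skeleton graphs," arXiv:1508.00542.

[11] D. R. Fulkerson, "Zero-one matrices with zero trace," *Pacific J. Math.*, vol. 10, 1960.

[12] Y. C. Chen, "A short proof of Kundu's $k$-factor theorem," *Discrete Math.*, vol. 71, 1988.

[13] J. Plesník, "Critical graphs of given diameter," *Acta Fac. Rerum Natur. Univ. Comenian. Math.*, vol. 30, 1975.

[14] J. Edmonds, "Existence of $k$-edge connected ordinary graphs with prescribed degrees," *J. Res. Nat. Bur. Standards B*, vol. 68, 1964.

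[15] E. A. Dinits, A. V. Karzanov, and M. V. Lomonosov, "On the structure of a family of minimal weighted cuts in a graph," in *Studies in Discrete Optimization*, Nauka, 1976.

[16] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
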